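# The Cost of Forgetting in a Multi-Armed Bandit Governed by a Stationary Finite State Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how well an $N$-armed bandit governed by an observable $K$-state Markov chain can be controlled over a horizon $T$ with only $B$ bits of memory. The chain is irreducible, stationary and independent of the losses, which are non-negative with a known bound on their second moments. For every such chain we determine the minimax excess mean loss, up to absolute constant factors in the loss and a factor $O(\ln(KNT))$ in the memory. The answer is a variational formula in the escape probabilities of the chain. The lower bound allows arbitrary coding of the memory and advance knowledge of the state trajectory. The upper bound is attained without knowledge of the transition matrix. Examples show that chains with the same stationary distribution can behave very differently: below a memory of order $K$, the excess loss may decrease polynomially in $B$, decrease logarithmically, or stay bounded away from zero.

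## I. INTRODUCTION

A router or an on-board controller often has to adapt to an operating regime that it observes but cannot influence. Nazin and Miller [1] model this situation as an $N$-armed bandit whose unknown mean losses depend on the state of a stationary Markov chain. If the stationary probabilities are $q_1,\dots,q_K$ and the losses have second moments at most $\sigma^2$, their mirror descent algorithm has excess mean loss at most

$$\sigma\sqrt{\frac{2N\ln N}{T}}\sum_{i=1}^K\sqrt{q_i}. \tag{1}$$

The algorithm keeps a $K\times N$ table, although it uses only one row at each step. How much of this table has to be kept? An erased row can be learned again, at a price that should depend on how the chain moves. The bound (1) contains no such information.

With unlimited memory the problem is well studied. A robust version of the algorithm appears in [2]. For one state, the factor $\sqrt{\ln N}$ can be removed for bounded [3] and heavy-tailed [4] losses. Regret bounds for linear bandits with Markov contexts are given in [5].

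Bandits with finite memory go back to [6], [7]. For one state, a constant number of machine words gives nearly optimal regret [8]. Memory trade-offs are also known for streams of arms [9], for prediction with experts [10], and for Lipschitz bandits [11]. The contextual model of [12] limits the number of memory states available at decision time, and separates a compression term from a statistical term in the regret. Markov paging [13] does concern a small memory facing a Markov chain, but there pages are indivisible and one miss restores a page completely. In our problem information is acquired gradually and may be encoded jointly across states. We know of no earlier result that gives the memory–regret trade-off in terms of the transition matrix.

This article gives such a result. Assign to each state $i$ a *territory* $D_i$, and imagine that row $i$ is erased whenever the chain leaves $D_i$. Room for $M$ rows means that each state lies in at most $M$ territories. If a row is erased between successive visits with probability $\varepsilon$, it lives for about $1/\varepsilon$ visits and costs about $\sigma\min\{1,\sqrt{N\varepsilon}\}$ per visit. We prove that the best system of territories describes the best of *all* memory-limited controllers, up to constants and the ratio between a word and a bit.

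The contribution is this characterization, and chiefly its lower bound. That proof uses the usual family of instances with one better arm [14] and a Lagrangian relaxation in the spirit of [15]. The upper bound adapts known tools: repeated passes over the arms [8], counters and credits for eviction [16], [17], and comparison with a smaller cache [18].

Section II sets up the problem, and Section III states the two theorems. Section IV describes the controller. Section V evaluates the formula for several chains, including the cyclic chain of [1]. Section VI concludes, and the proofs are in the Appendix.

*Notation.* We write $x_+=\max\{x,0\}$ and $\lambda(D)=\sum_{j\in D}\lambda(j)$. The symbols $\mathbb P_i,\mathbb E_i$ refer to a chain started at $z_0=i$, and $\tau=\min\{t\ge1:z_t=i\}$ is its return time. The sign $\asymp$ means equality up to constant factors.

## II. STATEMENT OF PROBLEM

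### A. Preliminaries

At time $t=1,\dots,T$ the controller sees a state $z_t\in Z=\{1,\dots,K\}$. It selects an arm $u_t\in\{1,\dots,N\}$, where $N\ge2$, and then sees the loss $\xi_t(z_t,u_t)$. We make three assumptions.

**A1.** The process $(z_t)$ is an uncontrolled stationary Markov chain, with irreducible transition matrix $\Pi$ and stationary distribution $q$.

**A2.** The arrays $\xi_t(\cdot,\cdot)$, $t\ge 1$, are independent of each other and of the chain.

**A3.** For all $t,i,\ell$ we have $\xi_t(i,\ell)\ge0$, $\ \mathbb E\xi_t(i,\ell)=a_{i\ell}$ and $\mathbb E\xi_t^2(i,\ell)\le\sigma^2$. The bound $\sigma$ is known and the means $a_{i\ell}$ are not.

This is the setting of [1], with the losses taken independent of the whole trajectory. Put

$$\Phi_T=\frac1T\sum_{t=1}^T\xi_t(z_t,u_t),\qquad A_{\min}=\sum_i q_i\min_\ell a_{i\ell}.$$

The *regret* over a set of steps is the sum of the non-negative terms $a_{z_tu_t}-\min_\ell a_{z_t\ell}$. The expected regret over all $T$ steps equals $T(\mathbb E\Phi_T-A_{\min})$.

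### B. Control strategies

A *$B$-bit controller* has a memory $m_t\in\{0,1\}^B$, with $m_0$ fixed, and acts by measurable rules

$$u_t=U_t(m_{t-1},z_t,\omega),\qquad m_t=V_t\big(m_{t-1},z_t,\xi_t(z_t,u_t),\omega\big).$$

Here $\omega$ is an independent random seed. The clock, the seed and computation within a step are free. We call the controller *informed* if its rules may also depend on the whole trajectory $z_1,\dots,z_T$.

For given $\Pi,T,N,\sigma$, define

$$R(B)=\inf\ \sup\ \big(\mathbb E\Phi_T-A_{\min}\big).$$

The infimum is over $B$-bit controllers, which may be designed for these parameters. The supremum is over losses satisfying A2 and A3. All means lie in $[0,\sigma]$, so $R(B)\le\sigma$.

## III. MAIN RESULTS

For $i\in Z$ and $D\subseteq Z$, define the *escape probability*

$$\varepsilon_i(D)=1-\mathbb E_i\Big[(1-1/T)^{\tau}\,\mathbf 1\{z_0,\dots,z_{\tau-1}\in D\}\Big]. \tag{2}$$

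A family $D_1,\dots,D_K\subseteq Z$ has *multiplicity at most $M$* if every state belongs to at most $M$ of its sets. Minimizing over such families, put

$$H(M)=\min_{D_1,\dots,D_K}\ \sum_{i=1}^K q_i\min\Big\{1,\sqrt{N\varepsilon_i(D_i)}\Big\}. \tag{3}$$

The function $H$ is non-increasing, and $H(0)=1$.

**Theorem 1.** *Let A1 hold, and let $T\ge1$ and $B\ge0$. For every $B$-bit controller, even an informed one, there are $\{0,\sigma\}$-valued losses, i.i.d. in time and satisfying A2 and A3, for which*

$$\mathbb E\Phi_T-A_{\min}\ \ge\ \frac{\sigma}{20000}\,H(500B).$$

**Theorem 2.** *Let A1–A3 hold, and let $M\ge1$ be an integer. The deterministic controller of Section IV depends only on $N$, $\sigma$ and $M$. For every $T\ge1$ it uses at most $C_0M\ln(KNT)$ bits, where $C_0$ is an absolute constant, and*

$$\mathbb E\Phi_T-A_{\min}\ \le\ 6000\,\sigma H(M).$$

Thus, for every chain satisfying A1, every horizon and every memory size,

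$$\frac{\sigma}{20000}\,H(500B)\ \le\ R(B)\ \le\ 6000\,\sigma\,H\!\left(\Big\lfloor\frac{B}{C_0\ln(KNT)}\Big\rfloor\right). \tag{4}$$

The constants have not been optimized.

*Remark 1.* Since $\mathbb E_i\tau=1/q_i$,

$$\varepsilon_i(D)\le\mathbb P_i\{z_t\notin D\text{ for some }t<\tau\}+\frac1{Tq_i}. \tag{5}$$

Taking $D_i=Z$ gives $H(K)\le\sqrt{N/T}\sum_i\sqrt{q_i}$. So the sum in (1) corresponds to the case of (3) in which nothing is erased. □

*Remark 2.* The factor $\ln(KNT)$ in (4) cannot be replaced by $o(\ln N)$, even when $K$ and $T$ are polynomial in $N$. To see this, let the states be independent and uniform. Let $\xi_t(i,\ell)=\sigma\mathbf 1\{\ell\ne\theta_i\}$, where the $\theta_i$ are independent uniform arms. Given the seed, the mutual informations between the $\theta_i$ and $m_{t-1}$ sum to at most $B$ bits. Fano's inequality then gives

$$R(B)\ge\sigma\Big(1-\frac{1+B/K}{\log_2N}\Big),$$

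whereas $H(K)\le\sqrt{KN/T}$. □

## IV. DEFINITION OF THE STRATEGY

Divide all losses by $\sigma$, so that $\sigma=1$. The controller maintains a small collection of single-state learners.

### A. The learner for one state

The learner runs through epochs $J=0,1,\dots$. Epoch $J$ starts with the *level* $\alpha=0$ and consists of stages $r=J,J-1,\dots,0$. Stage $r$ has parameters

$$\delta=4^{r-J},\qquad b=2^r/\delta,$$

lasts exactly $16Nb/\delta$ pulls, and proceeds as follows.

1) Each observed loss $\xi$ is replaced by $x=\delta\lfloor\min\{\xi,b\}/\delta\rfloor$.
2) A *trial* pulls one arm until the sum $S$ of the values $x-\alpha$ in this trial satisfies $S\ge b$.
3) A *pass* consists of trials of arms $1,\dots,N$ in turn. After each completed pass, $\alpha$ increases by $\delta$ and a new pass starts.
4) When the stage ends, the current pass is abandoned and $\alpha$ is replaced by $(\alpha-4\delta)_+$.

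### B. The eviction rule

Let $f(n)=\min\{n,\sqrt{Nn}\}$ and $\varphi(n)=\lceil f(n)\rceil$. A *record* contains a state label, a learner, that learner's number of pulls $n$, and an integer *credit*. Initially there are no records. At time $t$:

1) If $z_t$ has no record, create one with a fresh learner, $n=0$ and zero credit.
2) Let the learner of $z_t$ make one pull. Increase its $n$ by one, and then add $\varphi(n)-\varphi(n-1)$ to its credit.
3) If there are $2M+1$ records, subtract one from every credit and delete all records whose credit is zero.

A new record has credit one after step 2. Hence at most $2M$ records survive each time step, and all have positive credit.

The count $n$ determines the epoch, the stage and the position in the stage. The learner also stores an arm index and the integers $\alpha/\delta$ and $S/\delta$. These integers are bounded in absolute value by a polynomial in $n$, because $\alpha\le n$ and $b,1/\delta\le4^J\le n$. A record therefore takes $O(\ln(KNT))$ bits.

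## V. EXAMPLES

Put $G_1(M)=M$, $G_2(M)=\ln M$, and $G_d(M)=1$ for $d\ge3$.

**Proposition 1.** *Let $M$ be a non-negative integer.*

*(a) If the states are independent, with $q_1\ge\dots\ge q_K$, then*

$$\sum_{i>2M}q_i\ \le\ H(M)\ \le\ \sum_{i>M}q_i+\sqrt{N/T}\sum_{i\le M}\sqrt{q_i}.$$

*(b) For the walk on a cycle of $K\ge3$ states with steps $+1,0,-1$ of probabilities $\frac12,\frac14,\frac14$,*

$$H(M)\ge(1-M/K)/\sqrt2.$$

*(c) For the lazy simple random walk on the torus $(\mathbb Z/L\mathbb Z)^d$, with $K=L^d$, $T\ge K^2$ and $2\le M\le K/4$,*

$$H(M)\asymp\min\big\{1,\sqrt{N/G_d(M)}\big\},$$

*with constants depending only on $d$.*

For $K=7$, the chain in (b) is the one simulated in [1]. Now let $T\ge K^2$ and $C\ln^2(KNT)\le B\le K/2000$, where $C$ is a large absolute constant. Then (4) gives the following orders.

| Chain | Order of $R(B)/\sigma$ |
|---|---|
| Symmetric lazy walk on a cycle | between $\min\{1,\sqrt{N/B}\}$ and $\min\{1,\sqrt{N\ln(KNT)/B}\}$ |
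| Two-dimensional torus | $\min\{1,\sqrt{N/\ln B}\}$ |
| Torus of fixed dimension $d\ge3$ | $1$ |
| Cycle with the drift of [1] | $1$ |
| Independent uniform states | $1$ |

All five chains have a uniform stationary distribution, so (1) does not distinguish them. In the last four cases the loss is determined up to constant factors at the same memory size.

## VI. CONCLUSIONS

Under A1–A3, the cost of limited memory is governed by the escape probabilities from territories of bounded overlap. Joint coding of the rows, knowledge of $\Pi$ and knowledge of the future states together gain at most a constant factor in the minimax loss and a logarithmic factor in the memory.

The logarithmic factor is not removed here. For the symmetric cycle it leaves a gap of order $\sqrt{\ln(KNT)}$ in the loss.

## REFERENCES

[1] A. Nazin and B. Miller. *Mirror decent algorithm for a multi-armed bandit governed by a stationary finite state Markov chain.* European Control Conference, 2013.

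[2] A. V. Nazin and B. Miller. *Robust mirror decent algorithm for a multi-armed bandit governed by a stationary finite Markov chain.* IFAC MIM, 2013, pp. 939–943.

[3] J.-Y. Audibert and S. Bubeck. *Minimax policies for adversarial and stochastic bandits.* COLT, 2009.

[4] L. Wei and V. Srivastava. *Minimax policy for heavy-tailed bandits.* arXiv:2007.10493.

[5] K. Buyukkalayci, O. Hanna, and C. Fragouli. *Mixing makes Markovian contexts cheap for linear bandits.* arXiv:2603.12530.

[6] H. Robbins. *A sequential decision problem with a finite memory.* Proc. Natl. Acad. Sci. USA, 42, 1956.

[7] T. M. Cover and M. E. Hellman. *The two-armed-bandit problem with time-invariant finite memory.* IEEE Trans. Inform. Theory, 16, 1970.

[8] D. Liau, E. Price, Z. Song, and G. Yang. *Stochastic multi-armed bandits in constant space.* AISTATS, 2018.

[9] Y. He, Z. Ye, and C. Zhang. *Understanding memory-regret trade-off for streaming stochastic multi-armed bandits.* arXiv:2405.19752.

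[10] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. *Memory bounds for the experts problem.* STOC, 2022.

[11] Z. Lyu and Z. Huang. *Memory–batch tradeoffs in Lipschitz bandits.* arXiv:2608.07922.

[12] M. Zou et al. *Remember the decision, not the description: a rate-distortion framework for agent memory.* arXiv:2605.10870.

[13] A. R. Karlin, S. J. Phillips, and P. Raghavan. *Markov paging.* SIAM J. Comput., 30, 2000.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. *The nonstochastic multiarmed bandit problem.* SIAM J. Comput., 32, 2002.

[15] P. Whittle. *Restless bandits: activity allocation in a changing world.* J. Appl. Probab., 25A, 1988.

[16] J. Misra and D. Gries. *Finding repeated elements.* Sci. Comput. Programming, 2, 1982.

[17] N. E. Young. *On-line file caching.* Algorithmica, 33, 2002.

[18] D. D. Sleator and R. E. Tarjan. *Amortized efficiency of list update and paging rules.* Comm. ACM, 28, 1985.

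[19] L. E. Dubins and L. J. Savage. *A Tchebycheff-like inequality for stochastic processes.* Proc. Natl. Acad. Sci. USA, 53, 1965.

[20] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

## APPENDIX

### A. Territories and prices

We absorb the horizon into a *restarted chain*. Each time $t$ is independently *flagged* with probability $1/T$. After a flagged time the next state is drawn afresh from $q$, and otherwise it is drawn according to $\Pi$. This chain also has stationary distribution $q$.

An *excursion from $i$* consists of the times from one visit to $i$ up to, but excluding, the next visit. Successive excursions, with their flags, are i.i.d. By (2),

$$\varepsilon_i(D)=\mathbb P\{\text{an excursion from $i$ contains a flag or a state outside }D\}. \tag{6}$$

Write $F_i(D)=q_i\min\{1,\sqrt{N\varepsilon_i(D)}\}$. The first lemma replaces the multiplicity constraint by prices.

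**Lemma 1.** *For every $M\ge0$ there is $\lambda:Z\to[0,\infty)$ such that*

$$\sum_i\min_{D\subseteq Z}\{F_i(D)+\lambda(D)\}-M\lambda(Z)\ \ge\ \tfrac13H(4M). \tag{7}$$

*Proof.* For probability distributions $\mu_i$ on the subsets of $Z$, put $\bar F_i=\sum_D\mu_i(D)F_i(D)$. Minimize $\sum_i\bar F_i$ subject to $\sum_i\mu_i\{D\ni j\}\le M$ for all $j$. This is a feasible finite linear program. By duality, its value equals the left side of (7) for an optimal multiplier $\lambda$.

Take optimal $\mu_i$ and set $D_i=\{j:\mu_i\{D\ni j\}\ge1/4\}$. This family has multiplicity at most $4M$, so it suffices to show $F_i(D_i)\le3\bar F_i$. This is clear if $2\bar F_i\ge q_i$.

Otherwise, let $\nu$ be $\mu_i$ conditioned on $F_i(D)\le2\bar F_i$, an event of probability at least $1/2$. Every $D$ in the support of $\nu$ satisfies $q_i\sqrt{N\varepsilon_i(D)}\le2\bar F_i$. A state outside $D_i$ lies outside a $\nu$-random set with probability at least $1/2$. Hence (6) gives $\varepsilon_i(D_i)\le2\sum_D\nu(D)\varepsilon_i(D)$, and therefore $F_i(D_i)\le2\sqrt2\,\bar F_i$. ▲

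Given $\lambda$, define the *rent* at time $t$ to be $\lambda(z_t)/q_{z_t}$ if $t$ is not flagged, and $+\infty$ if it is. Let $\rho$ be the total rent of an excursion from $i$. For $v>0$ put

$$g_i(v)=\mathbb E\min\{1,\rho/v\},$$

and note that $g_i(v)\ge1/T$. The next lemma shows that if excursions are usually cheap, then one fixed territory is both cheap and rarely left.

**Lemma 2.** *For all $i$ and $v>0$ there is $D\subseteq Z$ with*

$$\varepsilon_i(D)\le2g_i(v),\qquad\lambda(D)\le2vq_i\,g_i(v).$$

*Proof.* Take the two-sided stationary restarted chain. Given its states and flags, *mark* each time $t$ independently with probability $\kappa(z_t)$, where

$$\kappa(j)=1-e^{-\lambda(j)/(vq_j)}.$$

An excursion from $i$ contains a mark or a flag with probability $p=1-\mathbb Ee^{-\rho/v}\le g_i(v)$.

Let $t^-\le t$ be the last visit to $i$ up to time $t$. Let $E_t$ be the event that none of the times $t^-,\dots,t-1$ is marked or flagged. Put

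$$h(j)=\mathbb P(E_t\mid z_t=j),\qquad D=\{j:h(j)(1-\kappa(j))\ge1/2\}.$$

Decomposing according to $t-t^-$ and using stationarity, we get

$$\sum_jq_jh(j)\kappa(j)=q_i\sum_{k\ge0}\mathbb P_i\{k<\tau,\ \text{no mark or flag in }[0,k),\ \text{mark at }k\}\le q_ip.$$

For $j\in D$ we have

$$h(j)\kappa(j)\ge\frac{\kappa(j)}{2(1-\kappa(j))}\ge\frac{\lambda(j)}{2vq_j}.$$

This proves the bound on $\lambda(D)$.

Now condition on $z_0=i$. By stationarity, the excursion whose last time is $-1$ has the law of an ordinary excursion from $i$. Scan its states and flags backwards, and stop at the first time $t$ found to be flagged or to have $z_t\notin D$. By (6), the scan stops with probability $\varepsilon_i(D)$.

Suppose it stops at an unflagged time $t$ with $z_t=j\notin D$. This event and the condition $z_0=i$ involve only states and flags at times $\ge t$. By the Markov property, with conditional probability $1-h(j)(1-\kappa(j))>1/2$ the interval $[t^-,t]$ contains a mark or a flag. This interval lies in the same excursion.

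Thus, given that the scan stops, the excursion contains a mark or a flag with probability at least $1/2$. Hence $p\ge\varepsilon_i(D)/2$. ▲

### B. What $B$ bits can hold

Given integers $k_i\ge0$, put

$$L_i=4^{k_i},\qquad n_i=NL_i,\qquad\Delta_i=2^{-k_i}/8. \tag{8}$$

Let $\theta_1,\dots,\theta_K$ be independent uniform arms. Given $\theta$, the losses are independent and $\{0,\sigma\}$-valued, with

$$\mathbb P\{\xi_t(i,\ell)=\sigma\}=\tfrac12-\Delta_i\mathbf 1\{\ell=\theta_i\}. \tag{9}$$

A pull of an arm other than $\theta_i$ in state $i$ is an *error*.

Fix a finite state sequence and an informed controller. Say that $i$ is *held at time $s$* if at least $n_i$ visits to $i$ occur after $s$, and the expected number of errors in the first $n_i$ of them is less than $n_i/15$. The expectation is over $\theta$, the losses and the seed.

**Lemma 3.** *At most $10B$ states are held at any time $s$. If $m_s$ is constant, none is held.*

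*Proof.* Let $I$ be the set of held states. Call an arm *tested* in state $i$ once it has been pulled there $L_i$ times after time $s$. Let $X_i$ be the indicator that $\theta_i$ is among the first $\lfloor N/2\rfloor$ arms tested in state $i$.

Suppose $X_i=0$, and consider the first $n_i$ visits to $i$ after $s$. During these visits, either $\theta_i$ is pulled fewer than $L_i$ times, or at least $\lfloor N/2\rfloor$ other arms are tested. In both cases there are at least $n_i/3$ errors. Therefore

$$\mathbb EX_i>4/5\qquad(i\in I). \tag{10}$$

Fix the seed. Generate the $k$-th loss of the pair $(i,\ell)$ after time $s$ by comparing an independent uniform variable $w_{i\ell k}$ with the threshold (9). Let $P$ be the joint law of $\theta$, $m_s$ and these lists of losses.

Define $Q$ in the same way, with the same law of $(\theta,m_s)$, except that for $i\in I$ the first $L_i$ losses of the pair $(i,\theta_i)$ use the threshold $1/2$. The relative entropy of a Bernoulli$(\frac12-\Delta)$ law with respect to a Bernoulli$(\frac12)$ law is at most $4\Delta^2$. Hence

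$$\mathrm{KL}(P\|Q)\le\sum_{i\in I}4L_i\Delta_i^2=|I|/16.$$

We claim that for every $I'\subseteq I$,

$$Q\{X_i=1\text{ for all }i\in I'\}\le2^{B-|I'|}. \tag{11}$$

Condition on all the $w_{i\ell k}$ and on $(\theta_j)_{j\notin I'}$. The vector $(\theta_i)_{i\in I'}$ remains uniform. On the event in (11), it can be reconstructed from $m_s$ and from the ranks of the arms $\theta_i$, $i\in I'$, in the order of testing.

To reconstruct it, simulate the controller from $m_s$. In a state $i\in I'$, the first $L_i$ pulls of any arm use the threshold $1/2$, whatever $\theta_i$ is. Before any later pull of that arm its rank is known, so we know whether it is $\theta_i$. In the other states all thresholds are known. The simulation can therefore be carried to the end, and it identifies every $\theta_i$, $i\in I'$.

Consequently, on this event the vector belongs to a set that depends only on the conditioning and has at most $2^B\lfloor N/2\rfloor^{|I'|}$ elements. This proves (11).

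Expanding the product and using (11), we obtain

$$\mathbb E_Q\,2^{\sum_{i\in I}X_i}=\mathbb E_Q\prod_{i\in I}(1+X_i)\le2^B(3/2)^{|I|}.$$

The entropy inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Y$ now gives

$$\sum_{i\in I}\mathbb E_PX_i\le B+|I|\Big(\log_2\tfrac32+\frac1{16\ln2}\Big)\le B+0.7|I|.$$

Average over the seed and compare with (10) to get $|I|\le10B$. If $m_s$ is constant, the same argument applies with $B=0$. ▲

### C. Proof of Theorem 1

*Choice of the gaps.* Take $\lambda$ from Lemma 1 with $M=120B$. Let $k_i$ be the least integer $k\ge0$ such that

$$N4^k\,g_i(N2^k)\ge1.$$

It exists because $g_i\ge1/T$. Use the losses (8)–(9), and put

$$v_i=N2^{k_i},\qquad W=\sum_iq_i2^{-k_i}.$$

If $k_i\ge1$, then $g_i(v_i/2)<4^{1-k_i}/N$. Lemma 2 with $v=v_i/2$ then gives a set $D$ with

$$F_i(D)+\lambda(D)\le(2\sqrt2+4)\,q_i2^{-k_i}\le7q_i2^{-k_i}.$$

If $k_i=0$, the empty set satisfies the same bound. By (7),

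$$\tfrac13H(480B)\le7W-120B\lambda(Z). \tag{12}$$

*Passage to the restarted chain.* Let $\eta$ be the maximum over $\theta$ of $\mathbb E\Phi_T-A_{\min}$ for the given controller. Take $\bar T$ steps of the stationary restarted chain. Cut the trajectory after each flag, and also whenever the current piece reaches length $T$. Run the controller afresh on each piece, resetting its memory and its clock. For an informed controller, extend each short piece to length $T$ by a simulated $\Pi$-continuation, whose randomness is included in the seed.

Given the flags, each piece is a segment of the stationary $\Pi$-chain, so its expected regret is at most $T\eta$. The expected number of pieces is at most $1+2\bar T/T$. The total expected regret is therefore at most $(T+2\bar T)\eta$.

*Rent and regret.* Condition on the states and flags. Charge each state the rent at every time at which it is held. By Lemma 3, no state is held at a flagged time, and the total charge is at most $10B\sum_{t\le\bar T}\lambda(z_t)/q_{z_t}$. The expectation of this bound is $10B\bar T\lambda(Z)$.

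Group the excursions from $i$ into consecutive *blocks* of $n_i$ excursions. Consider a block that is followed by another complete block within the $\bar T$ steps.

- If $i$ is held throughout the block, it is charged the whole rent of the block.
- Otherwise $i$ is not held at some time in the block. The next $n_i$ visits to $i$ lie in this block and the following one. The conditional expected regret in state $i$ over these two blocks is then at least $\sigma\Delta_in_i/15=\sigma v_i/120$.

The regret in state $i$ during any block is counted at most twice. Summing over the blocks considered and taking expectations gives

$$\mathbb E\sum_i\ \sum_{\text{blocks of }i}\min\{v_i,\text{rent of the block}\}\le\frac{240(T+2\bar T)\eta}{\sigma}+10B\bar T\lambda(Z). \tag{13}$$

For $x_k\in[0,1]$ we have $\min\{1,\sum x_k\}\ge1-\prod(1-x_k)$. The excursions are independent and $n_ig_i(v_i)\ge1$, so for a block of $n_i$ excursions

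$$\mathbb E\min\{v_i,\text{rent of the block}\}\ge v_i\big(1-(1-g_i(v_i))^{n_i}\big)\ge0.6\,v_i.$$

The number of blocks of $i$ per unit time tends almost surely to $q_i/n_i$, and $v_i/n_i=2^{-k_i}$. Divide (13) by $\bar T$ and let $\bar T\to\infty$. The strong law of large numbers and Fatou's lemma give

$$0.6\,W\le480\,\eta/\sigma+10B\lambda(Z).$$

Hence $7W\le5600\,\eta/\sigma+120B\lambda(Z)$. By (12), $\eta\ge\sigma H(480B)/16800$, which implies the theorem. ▲

### D. Proof of Theorem 2

The memory bound was checked in Section IV. We keep the normalization $\sigma=1$.

**Lemma 4.** *In a single state, the learner has expected regret at most $512f(n)$ over its first $n$ pulls, for every $n$.*

*Proof.* Let $a_*\in[0,1]$ be the smallest mean. Consider stage $r$ of epoch $J$. Let $\alpha^0$ be its initial level, and let $\alpha^1$ be its final level before the reduction by $4\delta$. For an arm with mean $a$, the rounded loss satisfies

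$$a-2\delta\le\mathbb Ex\le a,\qquad\operatorname{Var}x\le1, \tag{14}$$

because $\mathbb E(\xi-b)_+\le1/b\le\delta$.

We use the Dubins–Savage inequality [19]. For martingale differences $y_k$ with conditional variances $s_k^2$, and for $b,\delta>0$,

$$\mathbb P\Big\{\exists n:\ \sum_{k\le n}y_k\ge b+\delta\sum_{k\le n}s_k^2\Big\}\le\frac1{1+b\delta}.$$

By (14), a trial of a best arm at a level $\alpha\ge a_*+\delta$ therefore reaches $S\ge b$ with conditional probability at most $p=1/(1+2^r)$.

Let $G$ be the number of passes completed at such levels during the stage. Then $\mathbb P\{G\ge k\}\le p^k$, so $\mathbb EG\le1$ and $\mathbb E(G-2)_+\le8^{-r}$. With $Y=(\alpha^0-a_*)_+$ we have

$$\alpha^1-a_*\le Y+(2+G)\delta.$$

Thus the value of $Y$ at the next stage is at most $Y+\delta(G-2)_+$. Since $Y=0$ at the start of the epoch, at stage $r$ we have $\mathbb EY\le\sum_{k>r}4^{k-J}8^{-k}\le\delta$. Hence

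$$U:=\mathbb E\alpha^1-a_*\le4\delta.$$

At most $N(1+(\alpha^1-\alpha^0)/\delta)$ trials begin in the stage, and each has $S<2b$. The stage has $16Nb/\delta$ pulls, so the average of its rounded losses is at most $\alpha^1+(\delta+\alpha^1-\alpha^0)/8$.

Put $V=a_*-\mathbb E\alpha^0$. By (14), the expected regret per pull in the stage, denoted by $\beta$, satisfies

$$0\le\beta\le(17\delta+9U+V)/8. \tag{15}$$

In particular $-U\le(17\delta+V)/9$. The value of $V$ at the next stage is therefore at most

$$4\delta-U\le(53\delta+V)/9.$$

At the start of the epoch $V\le1=\delta$, and $96/9<43/4$. By induction, $V\le43\delta$ at every stage. Now (15) gives $\beta\le12\delta$.

The expected regret of the stage is thus at most $192Nb=192N4^J2^{-r}$. Summing, epochs $0,\dots,J$ have expected regret at most $512N4^J$.

If pull $n$ falls in an epoch $J\ge1$, then $n>16^JN$, and this bound is at most $512\sqrt{Nn}$. In epoch $0$ we have $n\le16N$, so the regret is at most $n\le4\sqrt{Nn}$. The regret never exceeds $n$, which completes the proof. ▲

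Fix a state sequence, and partition the visits to each state into *runs* of consecutive visits. A run whose first and last visits occur at times $s$ and $s'$ is *open* at the times $s\le t<s'$. Write $|\mathcal R|$ for the number of visits in a run $\mathcal R$.

Let $\Gamma$ be the total credit issued by the eviction rule. It equals the sum of $\varphi(n)$ over all records ever created, where $n$ is the final count of the record.

**Lemma 5.** *If at most $M$ runs are open at each time, then $\Gamma\le8\sum_{\mathcal R}f(|\mathcal R|)$.*

*Proof.* Each subtraction step removes $2M+1$ units of credit, so there are at most $\Gamma/(2M+1)$ such steps.

Consider the credit issued at the visits of a run $\mathcal R$ from $s$ to $s'$. At most one of the records serving these visits was created before $s$, and exactly one serves the visit at $s'$. Since $\varphi$ is non-decreasing and subadditive, each of these receives at most $\varphi(|\mathcal R|)$ during the run.

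Every other record serving the run is created and deleted within $[s,s')$. All its credit is removed while the run is open. A state has at most one record at a time, so each subtraction step removes at most $M$ units of such credit, over all runs. Therefore

$$\Gamma\le2\sum_{\mathcal R}\varphi(|\mathcal R|)+\frac{M\Gamma}{2M+1}.$$

Rearrange and use $\varphi\le2f$. ▲

We now prove the theorem. The lifetimes of the records depend only on the state sequence. Conditioning on that sequence and using A2 and Lemma 4, we see that the expected regret is at most $512\,\mathbb E\Gamma$.

Let $D_1,\dots,D_K$ attain $H(M)$. Put two successive visits $s<s'$ to $i$ in the same run exactly when $z_s,\dots,z_{s'-1}\in D_i$. If a run of $i$ is open at time $t$, then $z_t\in D_i$. Hence at most $M$ runs are open at each time.

Let $r_i$ be the number of runs of $i$ up to time $T$. Counting runs by their last visits, and writing $E=\{z_0,\dots,z_{\tau-1}\in D_i\}$, we get

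$$\mathbb Er_i=q_i\,\mathbb E_i\big[T\mathbf 1_{E^c}+\min\{\tau,T\}\mathbf 1_E\big]\le2Tq_i\varepsilon_i(D_i).$$

Here we used $1-(1-1/T)^\tau\ge\min\{\tau,T\}/(2T)$.

State $i$ receives $Tq_i$ visits in expectation. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{\mathcal R\text{ of }i}f(|\mathcal R|)\le\min\big\{Tq_i,\sqrt{NTq_i\,\mathbb Er_i}\big\}\le\sqrt2\,TF_i(D_i).$$

Lemma 5 now bounds the expected regret by $512\cdot8\sqrt2\,TH(M)\le6000\,TH(M)$. ▲

### E. Proof of Proposition 1

(a) For the upper bound, take $D_i=Z$ for $i\le M$ and $D_i=\emptyset$ otherwise, and use (5).

For the lower bound, any family of multiplicity at most $M$ has $\sum_iq(D_i)\le M$. So at most $2M$ of its sets have $q(D_i)>1/2$. Every other set has $\varepsilon_i(D_i)\ge1-q(D_i)\ge1/2$, and hence $F_i(D_i)=q_i$.

(b) Lift the walk to $\mathbb Z$. With probability $\frac12\cdot\frac12$ it first steps forward and then never returns to its starting point. On this event the walk on the cycle visits every other state before returning. Thus $\varepsilon_i(D)\ge1/4$ whenever $D\ne Z$. At most $M$ territories equal $Z$, and $N\ge2$, which gives the bound.

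(c) In this part, $C_d$ denotes constants depending only on $d$.

For the upper bound, let $D_i$ be the largest cube centered at $i$ with at most $M$ points. This family has multiplicity at most $M$. The probability of leaving the cube before returning to its center is $O(1/G_d(M))$. For $d=1$ this is the gambler's ruin formula. For $d=2$ it follows from the logarithmic lower bound on the effective resistance between the center and the boundary of a square [20, Ch. 2]. For $d\ge3$ it is trivial. Now apply (5), noting that $K/T\le1/M$.

For the lower bound, at least half of the territories in any family of multiplicity at most $M$ have $|D_i|\le2M\le K/2$. Fix such an $i$. We may assume $i\in D_i$, since otherwise $\varepsilon_i(D_i)=1$.

The eigenvalues of the walk are indexed by integer vectors $k\in(-L/2,L/2]^d$ and lie in $[0,e^{-|k|^2/(C_dL^2)}]$. Its Fourier expansion therefore gives

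$$\mathbb P_x\{z_t=y\}\le1/K+C_d(1+t)^{-d/2}.$$

So there is an integer $t_0\le C_dM^{2/d}$ such that $\mathbb P_x\{z_{t_0}\in D_i\}\le3/4$ for all $x$. Apply the Markov property at multiples of $t_0$. The expected number of visits to $i$ before leaving $D_i$ is then at most

$$4\sum_{t<t_0}\Big(\frac1K+C_d(1+t)^{-d/2}\Big)\le C_dG_d(M).$$

For the walk started at $i$, this expectation is the reciprocal of the probability of leaving $D_i$ before returning. Thus $\varepsilon_i(D_i)\ge1/(C_dG_d(M))$ for at least half of the states, which proves the lower bound. ▲
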